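# CONFIDENCE INTERVALS AND BANDS FROM INFINITE ORDER CROSS-VALIDATED LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practitioners often tune a nonparametric regression by cross-validation and then report the estimate plus or minus two standard errors. For a local polynomial of fixed degree this is generally invalid, because bias and standard error are of the same size. We show that, for smooth regression functions, it becomes valid when the degree is cross-validated together with the bandwidth, subject to a slowly growing minimum degree. No undersmoothing, bias correction, sample splitting or allowance for selection is needed. For every infinitely differentiable function, the conventional intervals have asymptotically exact coverage at all but a vanishing proportion of points. If the bandwidth is bounded below and the function is analytic, or more generally has Gevrey index less than 2, then coverage is asymptotically exact at every point including the boundary, for every derivative, and for simultaneous bands. The index 2 is sharp: for each larger index there is a function for which coverage tends to zero. The positive results hold outside a set of sample sizes of logarithmic density zero, and require no self-similarity assumption. For general infinitely differentiable functions, no method with intervals of comparable length can avoid exceptional sample sizes.

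*Key words and phrases.* Bias, Coverage, Inference after Model Selection, Undersmoothing.

## 1. Introduction

A nonparametric regression estimate is usually reported with a measure of its precision. The simplest approach is to choose the smoothing parameters by cross-validation, treat them as fixed, and use the standard error of the resulting weighted least squares fit. There are two well known objections. First, cross-validation balances squared bias against variance, so the limiting distribution is wrongly centred (see e.g. Li & Racine (2004)). Secondly, selection can itself distort that distribution (Leeb & Pötscher (2005)).

The available remedies alter the estimator or the interval. One can undersmooth (Hall (1992)), estimate the bias and enlarge the standard error (Calonico, Cattaneo & Farrell (2018)), bound the bias (Armstrong & Kolesár (2020)), or recalibrate the level so that coverage is conservative at most points (Hall & Horowitz (2013)). Kang (2021) discusses both objections for series estimators. His intervals use enlarged critical values, and he assumes that the selected model is undersmoothed. Intervals that adapt to unknown smoothness cannot in general have uniform coverage (Low (1997); Genovese & Wasserman (2008)). Adaptive constructions therefore use purpose-built tuning rules, and either impose self-similarity (Picard & Tribouley (2000); Giné & Nickl (2010); Bull (2012); Chernozhukov, Chetverikov & Kato (2014)) or ask for coverage only over most of the domain (Cai, Low & Ma (2014); see also Wahba (1983)).

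Hall & Racine (2015) proposed cross-validating the degree of a local polynomial jointly with its bandwidth. Their results concern estimation. However, in their Appendix B they notice that, at the bandwidth minimising their risk bound, the bias term is of smaller order than the variance term. A similar effect is familiar when deterministic tuning is matched to a known class of analytic functions (Golubev, Levit & Tsybakov (1996)). Related ideas include infinite order kernels for confidence intervals (McMurry & Politis (2008)), and truncation rules designed to give asymptotic normality (Eastwood & Gallant (1991)). None of this determines the actual bias at the parameters that cross-validation selects. These respond to the individual function, not to a bound over a class.

In this paper we show that joint cross-validation overcomes both objections, and we find the smoothness threshold for it to do so at every point. To our knowledge, exact coverage of the unadjusted intervals and bands has not previously been established after cross-validation without an assumption that the selected fit has negligible bias. Section 2 describes the procedure, section 3 states the results, and section 4 lists what remains open. Proofs are in the appendices.

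## 2. Methodology

2.1. **Model.** We observe

$$Y_i=g(X_i)+\epsilon_i,\qquad \epsilon_i=\sigma(X_i)\,e_i,\qquad 1\le i\le n. \tag{2.1}$$

The $X_i$ are independent, with distribution $F$ and density $f$ on $\mathcal I=[-1,1]$. The $e_i$ are independent and identically distributed, and independent of the design, with zero mean and unit variance.

2.2. **Methodology for function estimation.** Let $\lambda=(h,p)$ with $0<h\le\infty$, and let $\mathcal P_p$ denote the polynomials of degree at most $p$. We use the normal kernel, as in the simulations of Hall & Racine (2015), and put

$$w_x(u)=\exp\{-(u-x)^2/(2h^2)\}.$$

Let $\widehat P_x$ minimise $\sum_i\{Y_i-q(X_i)\}^2w_x(X_i)$ over $q\in\mathcal P_p$. The estimator of $g^{(\nu)}(x)$ is

$$\hat g_\nu(x)=\widehat P_x^{(\nu)}(x)=\sum_{i=1}^nW_{\nu i}(x)\,Y_i,$$

and we write $\hat g=\hat g_0$. Taking $h=\infty$ gives the global polynomial fit.

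2.3. **Cross-validation.** Fix $h_0\ge0$ and $\eta\in(0,1)$, and put $p_n=\lceil(\log n)^\eta\rceil$. Let $\hat\lambda=(\hat h,\hat p)$ be any measurable minimiser of

$$\mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i)\}^2,$$

where $\hat g_{-i}$ omits the $i$th observation, over

$$\Lambda_n=\{(h,p):\ h\ge h_0,\quad p\ge p_n,\quad p^2(1+h^{-1})\le n^{1-\eta}\}. \tag{2.2}$$

The last constraint excludes nearly singular fits. The constraint $p\ge p_n$ prevents the problem from reducing to parametric model selection when $g$ is a polynomial. It is mild: if $\eta=\frac14$ then $p_n=2$ for $3\le n\le 8\times10^6$.

2.4. **Intervals and bands.** Evaluate everything at $\hat\lambda$, and define $\hat\epsilon_i=Y_i-\hat g(X_i)$,

$$\hat s_\nu(x)^2=\sum_iW_{\nu i}(x)^2\hat\epsilon_i^2,\qquad T_\nu(x)=\frac{\hat g_\nu(x)-g^{(\nu)}(x)}{\hat s_\nu(x)}.$$

With $\Phi$ the standard normal distribution function, the conventional interval is

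$$\hat g_\nu(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat s_\nu(x). \tag{2.3}$$

Let $T^*_\nu(x)=\sum_iW_{\nu i}(x)\hat\epsilon_i\xi_i/\hat s_\nu(x)$, where the $\xi_i$ are independent standard normal variables. Let $\hat c$ be the $1-\alpha$ quantile of $\sup_x|T_\nu^*(x)|$ given the data. The conventional band is

$$\hat g_\nu(x)\pm\hat c\,\hat s_\nu(x),\qquad x\in\mathcal I. \tag{2.4}$$

Both constructions ignore bias and treat $\hat\lambda$ as nonrandom.

## 3. Theoretical Properties

3.1. **Overview.** The mechanism can be described informally. Write mean integrated squared error as $B(\lambda)+V(\lambda)/n$, and let $\Psi(n)$ be the minimum of $nB+V$. At the optimum, the share of risk due to bias is the elasticity $d\log\Psi/d\log n$. For a local linear fit this is typically $\frac15$. If the degree is free and $g$ is infinitely differentiable, then $\Psi(n)=n^{o(1)}$, so the elasticity is near zero at most sample sizes.

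This controls bias at most points. At a given interior point, the omitted terms of the orthogonal polynomial expansion of $g$ may all have the same sign. If the degree required is $p\approx(\log n)^\gamma$, then typically about $m=p/\log n$ omitted coefficients are near the noise level $n^{-1/2}$. Their sum, $mn^{-1/2}$, is small relative to the standard error $(p/n)^{1/2}$ just when $\gamma<2$. The theorems below make both arguments rigorous, and allow for the randomness of $\hat\lambda$.

3.2. **Regularity conditions.** We assume throughout that

> $f$ is Lipschitz and bounded away from zero on $\mathcal I$; $\sigma$ is bounded away from zero and infinity; and all moments of $e_1$ are finite. (3.1)

A class $\mathcal G$ is *bounded in $C^\infty$* if $\sup_{g\in\mathcal G}\|g^{(j)}\|_\infty<\infty$ for each $j\ge0$. Examples are any single infinitely differentiable function, and the Gevrey classes

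$$\mathcal G_\gamma(C_0)=\{g:\ \|g^{(j)}\|_\infty\le C_0^{\,j+1}(j!)^\gamma\ \text{ for all } j\ge0\}.$$

The case $\gamma=1$ gives the analytic functions. The condition used by Hall & Racine (2015) corresponds to the much smaller class with $\gamma=0$.

For a bounded sequence $\rho_n\ge0$, put

$$\mathcal A_N(\rho_n)=\frac1{\log N}\sum_{n\le N}\frac{\rho_n}{n}.$$

Then $\mathcal A_N(\rho_n)\to0$ if and only if $\rho_n\to0$ outside a set of integers of logarithmic density zero. We use "with high probability" to mean with probability tending to one, uniformly over the class of functions concerned.

3.3. **Coverage across the function.** The first theorem allows $h_0=0$. Define

$$\rho_n(g)=\int_{\mathcal I}\sup_z\big|P_g\{T_0(x)\le z\}-\Phi(z)\big|\,dx.$$

Since the absolute value is inside the integral, overcoverage at some points cannot compensate for undercoverage at others.

**Theorem 3.1.** *Assume (3.1), let $h_0\ge0$, and let $\mathcal G$ be bounded in $C^\infty$. Then*

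$$\sup_{g\in\mathcal G}\mathcal A_N\{\rho_n(g)\}\to0\qquad\text{as }N\to\infty.$$

*Moreover, $\int_{\mathcal I}\hat s_0^2\le n^{-1+o(1)}$ with high probability.*

Efficiency is not sacrificed to obtain this result. By (B.1) below, $\hat\lambda$ asymptotically minimises $B+V/n$ over $\Lambda_n$.

3.4. **Coverage at every point, and simultaneous coverage.** Define

$$\rho_{n\nu}^*(g)=\sup_{x\in\mathcal I}\sup_z\big|P_g\{T_\nu(x)\le z\}-\Phi(z)\big|+\Big|P_g\Big\{\sup_{x\in\mathcal I}|T_\nu(x)|\le\hat c\Big\}-(1-\alpha)\Big|.$$

Let $E_p$ denote the distance from $g$ to $\mathcal P_p$ in $L^2(F)$.

**Theorem 3.2.** *Assume (3.1), and fix any $h_0>0$ and any integer $\nu\ge0$.*

*(a) If $1\le\gamma<2$ then*

$$\sup_{g\in\mathcal G_\gamma(C_0)}\mathcal A_N\{\rho_{n\nu}^*(g)\}\to0\qquad\text{as }N\to\infty.$$

*With high probability, $n\hat s_\nu(x)^2=O\{(\log n)^{\gamma(2\nu+1)}\}$ uniformly on compact subsets of $(-1,1)$. The bound holds uniformly on $\mathcal I$ if the exponent is doubled.*

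*(b) If, for some $C_1>0$ and $\varrho\in(0,1)$,*

$$E_{p+j}\le C_1\varrho^{\,j}E_p\qquad\text{for all }p,j\ge0, \tag{3.2}$$

*then $\rho^*_{n\nu}(g)\to0$ along the full sequence of sample sizes.*

Thus one cross-validated fit serves for the function and each of its derivatives. For analytic $g$ and $\nu=0$, interior intervals have length $O\{(n^{-1}\log n)^{1/2}\}$. This is the minimax rate found by Golubev et al. (1996) in the white noise model. Condition (3.2) does not depend on $f$, and it holds for polynomials, $e^{cx}$ and $\sin(cx)$.

3.5. **Sharpness of the threshold.** Let $\phi_0,\phi_1,\ldots$ be the orthonormal polynomials for $F$, with positive leading coefficients.

**Theorem 3.3.** *Assume (3.1) with $f$ uniform, and let $h_0>0$ and $\gamma>2$. The function*

$$g=\sum_{k\ge0}\exp(-k^{1/\gamma})\,\phi_k(0)\,\phi_k$$

*belongs to $\mathcal G_\gamma(C_0)$ for some $C_0$. For this $g$, and $\nu=0$, the coverage probabilities of the interval (2.3) at $x=0$ and of the band (2.4) both tend to zero as $n\to\infty$.*

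Theorem 3.1 applies to the same function. The distinction between most points and all points is therefore real.

3.6. **The exceptional sample sizes.** Theorem 3.1 averages over $n$ and assumes infinite differentiability. Neither feature can be removed by using a different procedure with comparably short intervals. The proof adapts the testing arguments of Low (1997) and Cai et al. (2014).

**Proposition 3.4.** *Assume (3.1) with normal errors. Let $\mathcal C_n(x)$ be any measurable family of closed intervals such that, for every $g\in C^\infty$ and $\delta>0$, their lengths satisfy $\int|\mathcal C_n(x)|\,dx=o_p(n^{\delta-1/2})$. Put $\pi_n(g)=\frac12\int P_g\{g(x)\in\mathcal C_n(x)\}\,dx$.*

*(a) We have $\liminf_n\pi_n(g)=0$ for all $g$ in a dense $G_\delta$ subset of $C^\infty$.*

*(b) If $\mathcal G$ is the unit ball of $C^k$, where $1\le k<\infty$, then $\sup_{g\in\mathcal G}\mathcal A_N\{|\pi_n(g)-(1-\alpha)|\}$ does not tend to zero.*

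3.7. **Proofs of the theorems.** Appendix A expands the cross-validation criterion and the $t$-statistic uniformly in $\lambda$. The first expansion is in the tradition of Li (1987), Andrews (1991) and Theorem 3.2 of Hall & Racine (2015). We use Christoffel functions in place of Hankel matrices, so that our bounds grow only polynomially with $p$. Appendix B proves Theorem 3.1, Appendix C proves Theorems 3.2 and 3.3, and Appendix D proves Proposition 3.4.

## 4. Concluding Remarks

Cross-validating the degree was proposed as a way to improve point estimates. We have shown that, for smooth regression functions, it also justifies the simplest form of inference.

Several questions remain. We have not proved Theorem 3.2 for $h_0=0$, settled the case $\gamma=2$, or treated other kernels or several predictors. Our error bounds may decay only as a power of $\log n$, and we report no simulations, so we make no claim about coverage at any particular sample size.

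## References

Andrews, D. W. K. (1991), 'Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors', *Journal of Econometrics* **47**, 359–377.

Armstrong, T. B. & Kolesár, M. (2020), 'Simple and honest confidence intervals in nonparametric regression', *Quantitative Economics* **11**, 1–39.

Bentkus, V. (2003), 'On the dependence of the Berry–Esseen bound on dimension', *Journal of Statistical Planning and Inference* **113**, 385–402.

Bull, A. D. (2012), 'Honest adaptive confidence bands and self-similar functions', *Electronic Journal of Statistics* **6**, 1490–1516.

Cai, T. T., Low, M. & Ma, Z. (2014), 'Adaptive confidence bands for nonparametric regression functions', *Journal of the American Statistical Association* **109**, 1054–1070.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2018), 'On the effect of bias estimation on coverage accuracy in nonparametric inference', *Journal of the American Statistical Association* **113**, 767–779.

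Cheney, E. W. (1966), *Introduction to Approximation Theory*, McGraw-Hill, New York.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014), 'Anti-concentration and honest, adaptive confidence bands', *Annals of Statistics* **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2015), 'Comparison and anti-concentration bounds for maxima of Gaussian random vectors', *Probability Theory and Related Fields* **162**, 47–70.

Cohen, A., Davenport, M. A. & Leviatan, D. (2013), 'On the stability and accuracy of least squares approximations', *Foundations of Computational Mathematics* **13**, 819–834.

Dzyadyk, V. K. & Shevchuk, I. A. (2008), *Theory of Uniform Approximation of Functions by Polynomials*, de Gruyter, Berlin.

Eastwood, B. J. & Gallant, A. R. (1991), 'Adaptive rules for seminonparametric estimators that achieve asymptotic normality', *Econometric Theory* **7**, 307–340.

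Edelman, A. & Kostlan, E. (1995), 'How many zeros of a random polynomial are real?', *Bulletin of the American Mathematical Society* **32**, 1–37.

Genovese, C. & Wasserman, L. (2008), 'Adaptive confidence bands', *Annals of Statistics* **36**, 875–905.

Giné, E. & Nickl, R. (2010), 'Confidence bands in density estimation', *Annals of Statistics* **38**, 1122–1170.

Golubev, Y., Levit, B. & Tsybakov, A. (1996), 'Asymptotically efficient estimation of analytic functions in Gaussian noise', *Bernoulli* **2**, 167–181.

Hall, P. (1992), 'Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density', *Annals of Statistics* **20**, 675–694.

Hall, P. & Horowitz, J. (2013), 'A simple bootstrap method for constructing nonparametric confidence bands for functions', *Annals of Statistics* **41**, 1892–1921.

Hall, P. G. & Racine, J. S. (2015), 'Infinite order cross-validated local polynomial regression', *Journal of Econometrics* **185**, 510–525.

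Kang, B. (2021), 'Inference in nonparametric series estimation with specification searches for the number of series terms', *Econometric Theory* **37**, 311–345.

Leeb, H. & Pötscher, B. M. (2005), 'Model selection and inference: facts and fiction', *Econometric Theory* **21**, 21–59.

Li, K.-C. (1987), 'Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set', *Annals of Statistics* **15**, 958–975.

Li, Q. & Racine, J. (2004), 'Cross-validated local linear nonparametric regression', *Statistica Sinica* **14**, 485–512.

Low, M. G. (1997), 'On nonparametric confidence intervals', *Annals of Statistics* **25**, 2547–2554.

McMurry, T. L. & Politis, D. N. (2008), 'Bootstrap confidence intervals in nonparametric regression with built-in bias correction', *Statistics and Probability Letters* **78**, 2463–2469.

Nevai, P. (1986), 'Géza Freud, orthogonal polynomials and Christoffel functions. A case study', *Journal of Approximation Theory* **48**, 3–167.

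Picard, D. & Tribouley, K. (2000), 'Adaptive confidence interval for pointwise curve estimation', *Annals of Statistics* **28**, 298–335.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th edn, American Mathematical Society, Providence.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Wahba, G. (1983), 'Bayesian "confidence intervals" for the cross-validated smoothing spline', *Journal of the Royal Statistical Society B* **45**, 133–150.

Whittle, P. (1960), 'Bounds for the moments of linear and quadratic forms in independent variables', *Theory of Probability and its Applications* **5**, 302–305.

## Appendix A. Expansions of the Criterion and the $t$-Statistic

Here $h_0\ge0$, $p\ge2$, $n$ is large, and $g$ lies in a class $\mathcal G$ that is bounded in $C^\infty$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\lambda$, $x$ or $g\in\mathcal G$. Put

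$$\tau=h^{-2},\quad D=p+p^{1/2}h^{-1},\quad M=p^2(1+h^{-1}),\quad \Gamma=\min\{D^{3/7},(\tau+\log D)^{1/2}\}.$$

Then $D\le M\le2D^3$ and $\tau\le D^2$. On $\Lambda_n$ we also have $\log n\le D^{1/\eta}$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Step 1: A maximal inequality.**

**Lemma A.1.** *Let $S$ be a random Lipschitz function on a box in $\mathbb R^d$, $d\le3$, with sides at most $K$, where $K\ge1$. Suppose $r\ge4$, and that $\|S(t)\|_r\le C_r$ and $\|\nabla S(t)\|_r\le C_rK$ for almost all $t$. Then $E\sup|S|^r\le C_r'K^6$.*

*Proof.* Divide the box into at most $CK^6$ boxes with sides at most $1/K$. Rescale each to the unit cube and apply Morrey's inequality, $\sup|S|^r\le C_r\int(|S|^r+|\nabla S|^r)$. ∎

Divide $\Lambda_n$ into cells on which $p$ is fixed and $\tau$ lies between consecutive integers. On a cell, $D$ and $\Gamma$ vary by bounded factors. The sum of $D^{-5}$ over cells is at most $C\sum_{p\ge p_n}p^{-3}\to0$. Markov's inequality with large $r$ therefore gives the following principle.

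> If on each cell the hypotheses of Lemma A.1 hold for all $r\ge4$ with $K=D^C$, then for each $\delta>0$, with high probability, $|S|\le D^\delta$ on all cells simultaneously. (A.1)

**Step 2: Bounds for the equivalent kernel.** Let $k_x(\cdot,\cdot)$ be the reproducing kernel of $\mathcal P_p$ in $L^2(w_x\,dF)$, so that

$$k_x(u,u)=\sup_{q\in\mathcal P_p}q(u)^2\Big/\int q^2w_x\,dF.$$

Let $P_x$ be the projection of $g$ onto $\mathcal P_p$ in that space, and let $R_x=g-P_x$. Define

$$\ell_\nu(x,u)=w_x(u)\,\partial_t^\nu k_x(t,u)\big|_{t=x},\quad \beta_\nu(x)=R_x^{(\nu)}(x),\quad v_\nu(x)=\int\ell_\nu(x,u)^2\sigma(u)^2\,dF(u).$$

We drop the subscript when $\nu=0$, and put $B=\int\beta^2dF$ and $V=\int v\,dF$. Let $L$ be the operator on $L^2(F)$ with kernel $\ell$. A hat on a kernel means that $F$ is replaced by the empirical distribution $F_n$. Thus $W_{\nu i}(x)=\hat\ell_\nu(x,X_i)/n$.

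**Lemma A.2.** *For $x,u\in\mathcal I$ and $q\in\mathcal P_p$:*

*(a) $w_x(u)\,q^{(j)}(u)^2\le C_jM^{2j+1}\int q^2w_x\,dF$ for each $j\ge0$;*

*(b) $cD\le k_x(x,x)\le CD(1-x^2)^{-1/2}$;*

*(c) $c\,k_x(x,x)\le\int\ell(x,u)^2dF(u)\le k_x(x,x)$;*

*(d) $\|L\|\le C\Gamma$.*

*With high probability the same bounds hold with $F_n$ in place of $F$, for all $\lambda\in\Lambda_n$.*

In particular, $v\ge cD$ and $V\asymp D$.

*Proof.* We use two classical estimates (Nevai (1986)). For $u\in J=[a,b]$,

$$\sup_{q\in\mathcal P_p}\frac{q(u)^2}{\int_Jq^2}\asymp p\min\Big[\frac p{|J|},\{(u-a)(b-u)\}^{-1/2}\Big],\qquad \sup_{q\in\mathcal P_p}\frac{q(x)^2}{\int_{\mathbb R}q^2w_x}\asymp\frac{p^{1/2}}h. \tag{A.2}$$

(a) There is an interval $J\subset\mathcal I$ of length $\min(h,1)$, containing $u$, on which $w_x\ge e^{-2}w_x(u)$. If $|u-x|\ge\min(h,1)$, take $J$ to run from $u$ towards $x$; otherwise any such interval will do. Apply (A.2) and Markov's polynomial inequality on $J$.

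(b) The lower bound follows from (A.2), because $w_x\le1$ and $\mathcal I\subset\mathbb R$. For the upper bound put $y=(u-x)^2/(4h^2)$ and $\omega_m(u)=\sum_{j\le m}(-y)^j/j!$. This polynomial has degree $2m$, equals 1 at $x$, and satisfies

$$|\omega_mw_x^{-1/2}-1|\le e^yy^{m+1}/(m+1)!\le2^{-m}\qquad\text{whenever }8y\le m. \tag{A.3}$$

Take $s=\min(1,hp^{1/2})$, $J=[x-s,x+s]\cap\mathcal I$ and $m=2p$. Applying (A.2) to $q\omega_m$ on $J$ gives

$$q(x)^2\le Cps^{-1}(1-|x|)^{-1/2}\int q^2w_x\,dF,$$

and $p/s\le D$.

(c) The upper bound holds because $w_x\le1$. For the lower bound, let $q=k_x(x,\cdot)$ and $\tilde q(u)=q\{x+2^{-1/2}(u-x)\}$. A change of variable gives

$$\int q^2w_x^2\,dF\ge c\int\tilde q^{\,2}w_x\,dF\ge c\,q(x)^2/k_x(x,x)=c\,k_x(x,x).$$

(d) Since $|L\varphi(x)|^2\le k_x(x,x)\int\varphi^2w_x\,dF$, part (b) and Hölder's inequality give

$$\|L\|^2\le CD\Big\{\int(1-x^2)^{-3/4}dF\Big\}^{2/3}\sup_u\Big(\int w_u\,dF\Big)^{1/3}\le CDh^{1/3}.$$

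Now take $m=\lceil8\tau+\log_2D\rceil$, so that (A.3) holds throughout $\mathcal I$. Considering $q\omega_m$ shows that $k_x(x,x)\le(1+3/D)\sum_{k\le p+2m}\phi_k(x)^2$. Hence $\|L\|_{\rm HS}^2\le(1+3/D)(p+2m+1)$. If $\Pi_p$ is the orthogonal projection of $L^2(F)$ onto $\mathcal P_p$, then $L\Pi_p=\Pi_p$, and so

$$\|L-\Pi_p\|^2_{\rm HS}=\|L\|_{\rm HS}^2-(p+1)\le C(\tau+\log D).$$

Part (d) follows because $\min(Dh^{1/3},h^{-2})\le D^{6/7}$.

For the empirical version we argue as in Cohen, Davenport & Leviatan (2013). Let $\widehat G$ be the Gram matrix, in $L^2(w_x\,dF_n)$, of a basis of $\mathcal P_p$ that is orthonormal in $L^2(w_x\,dF)$. By (a) and the matrix Chernoff inequality (Tropp (2012)),

$$P(\|\widehat G-I\|>t)\le2(p+1)\exp(-cnt^2/M),\qquad 0<t\le1.$$

Take a union bound over $p$ and a grid of mesh $n^{-4}$ in $(x,\tau)$. Moving to the nearest grid point multiplies $w_x$ by $1+O(n^{-1})$. So, with high probability,

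$$\|\widehat G-I\|\le C(n^{-1}M\log n)^{1/2}=o(1) \tag{A.4}$$

uniformly. The same holds with $w_x^2$ in place of $w_x$. This transfers (a)–(c) to $F_n$. The proof of (d) then applies to $F_n$, since $\int(1-x^2)^{-3/4}dF_n\le C$ with high probability. ∎

We record three further properties. First, by (a) and (A.4),

$$|\ell_\nu(x,u)|\le D^Cw_x(u)^{1/2},\qquad |\hat\ell_\nu(x,u)-\ell_\nu(x,u)|\le n^{-1/2}D^Cw_x(u)^{1/2}. \tag{A.5}$$

Secondly, the derivatives of $\log w_x$ in $x$ and $\tau$ are $O(D^2)$ on $\mathcal I$. Differentiating the inverse Gram matrix and using (a), we find that $\ell_\nu$, $\hat\ell_\nu$ and $\ell_\nu(x,u)R_x(u)$ have derivatives in $(x,\tau)$ bounded by $D^C$. This supplies the gradient bounds when we apply (A.1).

Thirdly, a complex change in $\tau$ of modulus at most $\frac1{10}$ multiplies $w_x$ by a function within $\frac14$ of 1. It therefore changes the Gram matrix of an orthonormal basis by at most $\frac14$ in norm. Hence $\hat\ell$ extends analytically to that disc, where it is bounded by $CM$.

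**Step 3: Expansion of CV given the design.** Condition on a design for which Step 2 holds. Let $H$ have entries $\hat\ell(X_i,X_j)/n$, and let $H_d$ be its diagonal part. By Lemma A.2,

$$\|H\|\le C\Gamma,\qquad\|H\|_{\rm HS}^2\asymp D,\qquad\operatorname{tr}H\le CD,\qquad\|H_d\|\le CM/n.$$

The deletion formula for weighted least squares gives $n\,\mathrm{CV}=\|(I-A)Y\|^2$, where $A=(I-H_d)^{-1}(H-H_d)$ has zero diagonal. Also

$$\|A\|\le C\Gamma,\qquad\|A-H\|_{\rm HS}\le C(DM/n)^{1/2}.$$

Put $\mathbf g=(g(X_i))$, $b=(I-A)\mathbf g$ and $U=\sum_{i,j}A_{ij}^2\sigma(X_j)^2\asymp D$. Then

$$n\,\mathrm{CV}-\|\epsilon\|^2-\|b\|^2-U=2\epsilon^{\rm T}(I-A)^{\rm T}b+\{\epsilon^{\rm T}(A^{\rm T}A-2A)\epsilon-U\}.$$

The term in braces is a centred quadratic form. By Whittle's (1960) inequality its $L^r$ norm is at most $C_r\|A^{\rm T}A-2A\|_{\rm HS}\le C_r\Gamma D^{1/2}$. By (A.1), it is uniformly $O(D^{\delta+1/2}\Gamma)$.

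The linear term needs more care, because the direction of $y(\tau)=(I-A)^{\rm T}b$ may change rapidly. On discs of radius $\frac1{10}$ the vector $y$ is analytic, with norm at most $n^3$. So, on each interval of length $\frac1{20}$, it is within $n^{-1}$ of a polynomial $\tilde y(\tau)$ of degree $m\le C\log n$. The spherical curve $(\tilde y,1)/\|(\tilde y,1)\|$ meets almost every hyperplane through the origin at most $m$ times. By Crofton's formula (Edelman & Kostlan (1995)), its length is at most $\pi m\le D^C$. Parametrise it by arc length, and apply (A.1) to its inner product with $(\epsilon,0)$. This gives $|\epsilon^{\rm T}y|\le CD^\delta(1+\|y\|)$ uniformly.

Thus, for each $\delta>0$, with high probability and uniformly on $\Lambda_n$,

$$n\,\mathrm{CV}-\|\epsilon\|^2=\|b\|^2+U+O\{D^\delta\Gamma(\|b\|+D^{1/2})\}. \tag{A.6}$$

If $\delta<\frac1{14}$, the remainder is $o(\|b\|^2+U)$.

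**Step 4: Passage to population quantities.** Jackson's theorem (Cheney (1966)) gives

$$\inf_{q\in\mathcal P_p}\|g-q\|_\infty\le(\pi/p)^j\|g^{(j)}\|_\infty,\qquad p\ge2j. \tag{A.7}$$

Hence there is a sequence $\bar p_n=n^{o(1)}$ for which the left side, at $p=\bar p_n$, is at most $n^{-1/2}$ throughout $\mathcal G$. We may take $\bar p_n$ to grow faster than every power of $\log n$. At $\lambda=(\infty,\bar p_n)$ the matrix $H$ is an orthogonal projection, so $\|b\|\le2$. By (A.6), $D+\|b\|^2\le C\bar p_n$ at $\hat\lambda$. In particular, with high probability,

$$\hat\lambda\in\Lambda_n^*=\{\lambda\in\Lambda_n:D\le\bar p_n^2\}.$$

On $\Lambda_n^*$, every fixed power of $D$ is $n^{o(1)}$. The remaining bounds in this appendix hold uniformly on $\Lambda^*_n$, with high probability.

Lemma A.2(a) gives $\|w_x^{1/2}R_x\|_\infty\le CM^{1/2}\|w_x^{1/2}(g-q)\|_\infty$ for each $q\in\mathcal P_p$. Choosing $q$ by (A.7), or as a Taylor polynomial at $x$, bounds the last norm by $C_j\min(p^{-1},h)^j$. Since $\min(p^{-1},h)\le(2/D)^{2/3}$,

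$$\|w_x^{1/2}R_x\|_\infty\le C_kD^{-k}\qquad\text{for every }k. \tag{A.8}$$

Now $\int\ell_\nu(x,u)R_x(u)\,dF(u)=0$. Therefore (A.5), (A.8), Rosenthal's inequality and (A.1) yield

$$n^{-1/2}\sum_i\hat\ell_\nu(x,X_i)R_x(X_i)=O(D^{-1}),\qquad n^{-1/2}\sum_i(\hat\ell_\nu-\ell_\nu)(x,X_i)\,\epsilon_i=O(D^{-1}). \tag{A.9}$$

For the first bound, replace $\hat\ell_\nu$ by $\ell_\nu$ using (A.5) and (A.8). For the second, condition on the design. In each case (A.1) is applied to $D^2$ times a sum of independent centred terms.

By (A.9), the $i$th component of $(I-H)\mathbf g$ is $\beta(X_i)+O(n^{-1/2}D^{-1})$. Bernstein's inequality, on a grid of polynomial fineness in $\tau$, gives

$$\Big|\sum_i\beta(X_i)^2-nB\Big|\le C\big\{\|\beta\|_\infty(nB\log n)^{1/2}+\|\beta\|_\infty^2\log n+1\big\}.$$

Since (A.8) implies $\|\beta\|_\infty^2\log n\le C$, it follows that $\|b\|=(nB)^{1/2}+O(1)$.

Next, (A.5) and (A.1) give $\int\hat\ell(x,u)^2\sigma(u)^2dF_n(u)=v(x)+O(D^{-1})$ uniformly in $x$, and $\int v\,dF_n=V+O(D^{-1})$. Hence $U=V+o(1)$, and (A.6) becomes

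$$n\,\mathrm{CV}-\|\epsilon\|^2=nB+V+O\big[D^\delta\Gamma\{(nB)^{1/2}+D^{1/2}\}\big]. \tag{A.10}$$

**Step 5: Expansion of the $t$-statistic.** Define

$$Z_\lambda(x)=\{nv_\nu(x)\}^{-1/2}\sum_i\ell_\nu(x,X_i)\,\epsilon_i.$$

We have $v_\nu\ge c$, because $\int\ell_\nu(x,u)u^\nu dF(u)=\nu!$. Rosenthal's inequality and (A.1) give

$$\sup_x|Z_\lambda(x)|\le D^\delta. \tag{A.11}$$

At $\hat\lambda$, Step 4 and (A.11) with $\nu=0$ show that $\hat\epsilon-\epsilon=(I-H)\mathbf g-H\epsilon$ has norm at most $n^{o(1)}$. Thus $n^{-1}\sum_i|\hat\epsilon_i^2-\epsilon_i^2|\le n^{-1/2+o(1)}$. Using (A.5) and (A.1) again, we have at $\hat\lambda$, uniformly in $x$ and $x'$,

$$\frac1n\sum_i\hat\ell_\nu(x,X_i)\hat\ell_\nu(x',X_i)\hat\epsilon_i^2=\int\ell_\nu(x,u)\ell_\nu(x',u)\sigma(u)^2dF(u)+O(D^{-1}). \tag{A.12}$$

In particular, $n\hat s_\nu^2=v_\nu+O(D^{-1})$. Finally, since the fit reproduces $P_x$,

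$$\hat g_\nu(x)-g^{(\nu)}(x)=-\beta_\nu(x)+n^{-1}\sum_i\hat\ell_\nu(x,X_i)\{R_x(X_i)+\epsilon_i\}.$$

So (A.9) and (A.12) imply that, at $\lambda=\hat\lambda$ and uniformly in $x$,

$$T_\nu(x)=\{1+O(D^{-1})\}\Big[Z_\lambda(x)-\{n/v_\nu(x)\}^{1/2}\beta_\nu(x)+O(D^{-1})\Big]. \tag{A.13}$$

## Appendix B. Proof of Theorem 3.1

**Step 1: Bias is negligible at most sample sizes.** For real $t\ge3$ put

$$\Psi(t)=\inf\{tB(\lambda)+V(\lambda):\ h\ge h_0,\ p\ge\lceil(\log t)^\eta\rceil\}.$$

This function is nondecreasing, and $c\le\Psi(n)\le C\bar p_n$. Since $V\asymp D$, the infimum defining $\Psi(n)$ may be restricted to $\Lambda_n^*$. By (A.10), with high probability,

$$\Psi(n)\le nB(\hat\lambda)+V(\hat\lambda)\le\{1+o(1)\}\Psi(n). \tag{B.1}$$

With (A.12), this proves the bound for $\int\hat s_0^2$.

Let $d_n=\log\{\Psi(n)/\Psi(n/2)\}$. Since $\Psi(n/2)\le\frac12nB(\hat\lambda)+V(\hat\lambda)$, subtraction from (B.1) gives

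$$\tfrac12nB(\hat\lambda)\le\{d_n+o(1)\}\Psi(n). \tag{B.2}$$

If $2^j<n\le2^{j+1}$ then $d_n\le\log\Psi(2^{j+1})-\log\Psi(2^{j-1})$, and the weights $1/n$ sum to at most 1 over this range. Telescoping,

$$\sum_{8<n\le N}\frac{d_n}n\le2\log\Psi(2N)+C=o(\log N) \tag{B.3}$$

uniformly in $\mathcal G$.

**Step 2: Selection does not affect the noise at most points.** Take $\nu=0$. Let $\psi$ be bounded with three bounded derivatives, and let $a_n:\mathcal I\to[-1,1]$ be measurable and nonrandom. For a function $\zeta$, define

$$\Theta(\zeta)=\int_{\mathcal I}a_n(x)\Big[\psi\{\zeta(x)\}-\int\psi\,d\Phi\Big]dx.$$

Let $\mathbb W$ be Gaussian white noise on $L^2(F)$, and put $\mathbb G_\lambda(x)=v(x)^{-1/2}\int\ell(x,u)\sigma(u)\,d\mathbb W(u)$. This process has the same covariance as $Z_\lambda$, and $E\Theta(\mathbb G_\lambda)=0$. As a function of $\mathbb W$, the variable $\Theta(\mathbb G_\lambda)$ has Lipschitz constant at most $CD^{-1/2}\|L\|\le CD^{-1/14}$. By Gaussian concentration,

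$$\|\Theta(\mathbb G_\lambda)\|_r\le C_rD^{-1/14}.$$

For even $r$, the third derivative of $\Theta^r$ in a direction $\zeta$ is bounded by $C_r\int|\zeta|^3$. Replace the $n$ summands of $Z_\lambda$, one at a time, by independent copies of $n^{-1/2}\mathbb G_\lambda$. The first and second order terms cancel, so

$$|E\Theta(Z_\lambda)^r-E\Theta(\mathbb G_\lambda)^r|\le C_rD^Cn^{-1/2}.$$

Hence $\|\Theta(Z_\lambda)\|_r\le C_rD^{-1/14}$ on $\Lambda_n^*$. By (A.1), $\sup_{\Lambda_n^*}|\Theta(Z_\lambda)|\to0$ in probability. Since $\Theta$ is bounded, $E\Theta(Z_{\hat\lambda})\to0$, uniformly in $a_n$ and $g$. Choosing $a_n(x)$ to be the sign of $E\psi\{Z_{\hat\lambda}(x)\}-\int\psi\,d\Phi$, we obtain

$$\int_{\mathcal I}\Big|E\psi\{Z_{\hat\lambda}(x)\}-\int\psi\,d\Phi\Big|\,dx\to0. \tag{B.4}$$

**Step 3: Conclusion.** Consider any sequence of pairs $(n,g)$, with $g\in\mathcal G$, along which $n\to\infty$ and $d_n\to0$. By (B.1) and (B.2), at $\hat\lambda$,

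$$\int n\beta^2/v\le CnB/V\to0$$

in probability. By (A.11) and (A.13), $\int\min(1,|T_0-Z_{\hat\lambda}|)\to0$ in probability. So (B.4) holds with $T_0$ in place of $Z_{\hat\lambda}$. The Kolmogorov distance to $\Phi$ is controlled, to any given accuracy, by finitely many functions $\psi$. Hence $\rho_n(g)\to0$ along the sequence.

It follows that for each $\delta>0$ there is a constant $C_\delta$ such that $\rho_n(g)\le\delta+C_\delta d_n$, for all large $n$ and all $g\in\mathcal G$. The theorem now follows from (B.3). ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

Now $h_0>0$. Thus $\tau$ is bounded, $c\le w_x\le1$, $D\asymp p$ and $\Gamma^2\le C\log p$. Inner products and norms are those of $L^2(F)$, and $a_k=\langle g,\phi_k\rangle$.

**Step 1: Bounds for orthonormal polynomials.** Put

$$\Delta_p(x)=p^{-1}(1-x^2)^{1/2}+p^{-2},\qquad\Omega_p=\Delta_p^{-(2\nu+1)}.$$

Since $f$ is positive and Lipschitz, Korous' theorem (Szegő (1975, Theorem 7.1.3)) bounds $|\phi_k|$ by a constant times the sum of the moduli of the orthonormal Legendre polynomials of degrees $k$ and $k-1$. Hence $\phi_k^2\le C/(k\Delta_k)$. Dzyadyk's inequality states that $\|\Delta_k^{s+1}q'\|_\infty\le C_s\|\Delta_k^sq\|_\infty$ for $q\in\mathcal P_k$ (Dzyadyk & Shevchuk (2008)). These facts give the first of the bounds

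$$\phi_k^{(\nu)}(x)^2\le C\max(1,k/p)^{4\nu+1}\,\frac{\Omega_p(x)}p,\qquad\sum_{k\le p}\phi_k^{(\nu)}(x)^2\ge c\,\Omega_p(x). \tag{C.1}$$

For the second, with $p$ large, write $x=\cos\vartheta_0$ and $u=\cos\vartheta$. Put $m=\lfloor p/(\nu+1)\rfloor$ and $j(t)=[\sin(mt/2)/\{m\sin(t/2)\}]^{2\nu+2}$. The function

$$q(u)=(u-x)^\nu\{j(\vartheta-\vartheta_0)+j(\vartheta+\vartheta_0)\}$$

lies in $\mathcal P_p$. It satisfies $q^{(\nu)}(x)\ge1$ and $|q(u)|\le C\Delta_p(x)^\nu(1+p|\vartheta-\vartheta_0|)^{-2}$. Hence $\|q\|^2\le C\Delta_p(x)^{2\nu+1}$, and the Cauchy–Schwarz inequality gives the bound.

**Step 2: Comparison of local and global fits.** Let $Q=I-\Pi_p$, and let $N_x$ denote multiplication by $1/w_x$. The residual $R_x$ is characterised by two properties: $QR_x=Qg$, and $w_xR_x$ lies in the range of $Q$. Therefore

$$R_x=N_x(QN_xQ)^{-1}Qg,$$

where the inverse is taken on that range and has norm at most 1. Consequently

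$$R_x=Qg+\sum_{j=0}^p\langle Qg,c_j^x\rangle\,\phi_{p-j},\qquad c_j^x=(QN_xQ)^{-1}QN_x\phi_{p-j}. \tag{C.2}$$

Since $Q(q\phi_{p-j})=0$ for $q\in\mathcal P_j$, and $1/w_x$ is entire with bounds uniform in $(x,\tau)$,

$$\|c_j^x\|\le\inf_{q\in\mathcal P_j}\|w_x^{-1}-q\|_\infty\le C2^{-j}. \tag{C.3}$$

Formula (C.2) holds for every $g\in L^2(F)$. It shows that

$$\ell_\nu(x,\cdot)=\sum_{k\le p}\phi_k^{(\nu)}(x)\,\phi_k+r_x,\qquad r_x=-\sum_j\phi^{(\nu)}_{p-j}(x)\,c_j^x. \tag{C.4}$$

Here $r_x\perp\mathcal P_p$ and, by (C.1) and (C.3), $\|r_x\|^2\le C\Omega_p(x)/p$. It follows that

$$v_\nu\asymp\Omega_p,\qquad V(h,p)=V_p+O(p^{1/2}),\qquad V_p=\sum_{k\le p}\int\phi_k^2\sigma^2dF. \tag{C.5}$$

The increments of $V_p$ lie between two positive constants. Also, by (C.1)–(C.3),

$$\frac{|\beta_\nu(x)|}{v_\nu(x)^{1/2}}\le Cp^{-1/2}\Big\{E_p+\sum_{k>p}|a_k|\,(k/p)^{2\nu+1/2}\Big\}. \tag{C.6}$$

**Step 3: A lower bound for integrated squared bias.** Cross-validation controls $B$, whereas (C.6) involves $E_p$. The next lemma shows that $B$ cannot be made small by cancellation.

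**Lemma C.1.** *There are constants $c>0$ and $p_0$, depending only on $f$ and $h_0$, such that $B(h,p)\ge cE_p^2$ for all $g\in L^2(F)$, $h\ge h_0$ and $p\ge p_0$.*

*Proof.* Suppose not. Then there are degrees $p^{(i)}\to\infty$, values $\tau_i\to\tau$, and unit vectors $g_i\perp\mathcal P_{p^{(i)}}$ such that $\|(I-L)g_i\|\to0$.

*Passage to a limit.* Embed $L^2(F)$ in $L^2$ of the unit circle by sending $\phi_{p^{(i)}+m}$ to $z^m$. Then $Q$ becomes the projection onto the positive powers of $z$. Let $J_i$ represent multiplication by $u$, extended by zero on the remaining powers.

The off-diagonal and diagonal recurrence coefficients of the $\phi_k$ converge to $\frac12$ and 0 (Szegő (1975, §12.7)). So the self-adjoint contractions $J_i$ converge strongly to multiplication by $x(z)=(z+z^{-1})/2$. Continuous functions of $J_i$ then converge strongly. The same is true of $(QN_xQ)^{-1}$, because these inverses are uniformly bounded. The argument also applies along any convergent sequence of values of $x$. Hence each $c_j^x$ converges in norm, uniformly in $x$.

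Pass to a subsequence along which $g_i$ converges weakly to $y=\sum_{m\ge1}y_mz^m$. Then $\chi_{ij}(x)=\langle g_i,c_j^x\rangle$ converges uniformly to a continuous function $\chi_j(x)$. By (C.2),

$$(I-L)g_i=g_i+\sum_j\chi_{ij}(J_i)z^{-j}.$$

By (C.3), the sum converges in norm. Therefore $g_i\to y$ in norm, $\|y\|=1$, and

$$y(z)+\sum_{j\ge0}\chi_j\{x(z)\}\,z^{-j}=0. \tag{C.7}$$

*Solution of the limiting problem.* For fixed $x$, the function $R=y+\sum_j\chi_j(x)z^{-j}$ is the unique one for which $QR=y$ and $w_x\{x(z)\}R(z)$ contains only positive powers. We find it by Wiener–Hopf factorisation. Up to a constant factor,

$$w_x\{x(z)\}=G_x(z)\,G_x(z^{-1}),\qquad G_x(\zeta)=\exp(\tau x\zeta/2-\tau\zeta^2/8)=\sum_{j\ge0}b_j(x)\zeta^j.$$

The function $R=G_x(z^{-1})^{-1}Q\{G_x(z^{-1})y\}$ has both required properties.

Now put $x=x(z)$. Since $G_{x(z)}(z^{-1})=\exp(\tau/4+\tau z^{-2}/8)$, equation (C.7) becomes

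$$\sum_{m\ge1}y_mz^mS_m(z)=0,\qquad S_m(z)=e^{-\tau/4-\tau z^{-2}/8}\sum_{j<m}b_j\{x(z)\}\,z^{-j}. \tag{C.8}$$

The polynomial $b_j$ has degree at most $j$, and its coefficient of $x^j$ is $(\tau/2)^j/j!$. So $S_m$ contains no positive powers of $z$, and its constant term is

$$e^{-\tau/4}\sum_{j<m}(\tau/4)^j/j!>0.$$

Moreover $|b_j|\le C2^{-j}$ on $\mathcal I$, so $|S_m-1|\le C2^{-m}$ on the circle.

Project (C.8) onto powers exceeding $k$. Only terms with $m>k$ contribute, and we obtain

$$\sum_{m>k}y_m^2\le C4^{-k}\sum_{m>k}y_m^2.$$

Thus only finitely many $y_m$ are nonzero. For the largest such $m$, the coefficient of $z^m$ in (C.8) is nonzero. This is a contradiction. ∎

**Step 4: Few coefficients lie near the noise level.** Let $g\in\mathcal G_\gamma(C_0)$, where $1\le\gamma<2$. Taking $j=\lfloor cp^{1/\gamma}\rfloor$ in (A.7) gives

$$E_p\le C\exp(-cp^{1/\gamma}). \tag{C.9}$$

So $\kappa(t)=\min\{p\ge1:E_p^2\le1/t\}$ is nondecreasing, and is at most $C\{\log(t+2)\}^\gamma$. Put

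$$\mu_n=(\log n)^{12\nu+10},\qquad p_-=\max\{p_n,\kappa(n/\mu_n)\},\qquad p_+=\max\{p_n,\kappa(n\mu_n)\}.$$

Then $p_+\le C(\log n)^\gamma$. The telescoping argument used for (B.3), now with each dyadic increment counted $O(\log\mu_N)$ times, gives

$$\sum_{8<n\le N}\frac1n\log\frac{\kappa(n\mu_n)}{\kappa(n/\mu_n)}\le C(\log\log N)^2.$$

Fix $\theta\in(\gamma/2,1)$, and call $n$ *exceptional* if the logarithm in this sum exceeds $(\log n)^{-\theta}$. The sum of $1/n$ over exceptional $n\le N$ is $O\{(\log N)^\theta(\log\log N)^2\}=o(\log N)$, uniformly in $g$. For all other $n$ we have $p_+-p_-\le p_+(\log n)^{-\theta}$, and hence

$$p_+-p_-\le Cp_+^{\,a},\qquad\text{for a fixed }a\in(0,\tfrac12). \tag{C.10}$$

Here we may take $a=1-\theta/\gamma$.

Under (3.2), $g$ is analytic by Bernstein's theorem, and $p_+-p_-\le C\log\mu_n\le Cp_n^{1/4}$. So (C.10) then holds for every large $n$. For both parts of Theorem 3.2, it remains to prove that $\rho^*_{n\nu}(g)\to0$ uniformly over pairs $(n,g)$ satisfying (C.10), and to bound $\hat s_\nu$.

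**Step 5: Location of $\hat p$.** Fix $0<\delta<\min(\frac12-a,\frac1{10})$. The remainder in (A.10) is at most $\frac12nB+Cp^{1/2+\delta}$. Compare $\hat\lambda$ with $\lambda_+=(\infty,p_+)$, at which $nB\le1$. By (C.5) and Lemma C.1, with high probability,

$$c\,nE_{\hat p}^2+V_{\hat p}\le V_{p_+}+C\max(\hat p,p_+)^{1/2+\delta}. \tag{C.11}$$

This implies that $\hat p\le p_++Cp_+^{1/2+\delta}$, without any use of (C.10). With (C.5) and (A.12), that proves the stated bounds for $\hat s_\nu$.

Next, (C.11) gives $nE_{\hat p}^2\le Cp_+\le\mu_n$, and so $\hat p\ge p_-$. Substituting this back into (C.11), and using (C.10), we obtain

$$\hat p\ge p_+-Cp_+^{\,a},\qquad|\hat p-p_+|\le Cp_+^{3/5},\qquad nE_{\hat p}^2\le Cp_+^{1/2+\delta}. \tag{C.12}$$

**Step 6: Bias and selection are negligible at every point.** Take $p=\hat p$ in (C.6), and split the sum into three parts.

- By the Cauchy–Schwarz inequality, terms with $k\le p_+$ contribute at most $Cp_+^{a/2}E_{\hat p}$.
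- Terms with $p_+<k\le(\log n)^3$ contribute at most $E_{p_+}(\log n)^{6\nu+3}\le n^{-1/2}$.
- The remaining terms contribute $O(n^{-1})$, by (C.9).

Therefore, at $\hat\lambda$,

$$\sup_x\{n/v_\nu(x)\}^{1/2}|\beta_\nu(x)|\le Cp_+^{(a+\delta-1/2)/2}, \tag{C.13}$$

and the exponent is negative.

Suppose that $|p-p_+|\le Cp_+^{3/5}$. By (C.1) and (C.4), the kernels $\ell_\nu(x,\cdot)$ for $\lambda$ and $\lambda_+$ differ in squared norm by at most $Cp_+^{-2/5}\Omega_{p_+}(x)$. After division by their respective values of $v_\nu(x)^{1/2}$, they differ in norm by $O(p_+^{-1/5})$. Rosenthal's inequality and (A.1) now give

$$\sup_x|Z_\lambda(x)-Z_{\lambda_+}(x)|\le p_+^{-1/6}$$

for all such $\lambda$ simultaneously. Combining this with (A.11), (A.13), (C.12) and (C.13), we find $\delta_1>0$ such that, with high probability,

$$\sup_{x\in\mathcal I}|T_\nu(x)-Z_{\lambda_+}(x)|\le p_+^{-\delta_1}. \tag{C.14}$$

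Note that $\lambda_+$ is nonrandom, and that $p_+\ge p_n\to\infty$.

**Step 7: Conclusion of the proof of Theorem 3.2.** Let $\mathbb G$ be the centred Gaussian process with the covariance of $Z_{\lambda_+}$. It has unit variance. The process $Z_{\lambda_+}$ is a linear image of the sum of the independent vectors $(\phi_k(X_i)\epsilon_i)_{k\le p_+}$. After standardisation, these have third absolute moment $O(p_+^3)$.

For standardised vectors in $\mathbb R^d$ with third absolute moment $m_3$, the error of the normal approximation over convex sets is at most $Cd^{1/4}m_3n^{-1/2}$ (Bentkus (2003)). This tends to zero here. Together with (C.14), it proves that the first term of $\rho^*_{n\nu}$ tends to zero.

For the band we use the anti-concentration inequality

$$\sup_zP\big(\big|\sup|\mathbb G|-z\big|\le t\big)\le4t\,(1+E\sup|\mathbb G|) \tag{C.15}$$

of Chernozhukov et al. (2014, Corollary 2.1). By Lemma A.1, $E\sup|\mathbb G|$ grows more slowly than every power of $p_+$. Since $\{\sup|Z_{\lambda_+}|\le z\}$ is a convex condition, (C.14) and (C.15) show that $\sup|T_\nu|$ and $\sup|\mathbb G|$ are within $o(1)$ in Kolmogorov distance.

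Given the data, $T_\nu^*$ is centred Gaussian with unit variance. By (A.12) and Step 6, its covariance is uniformly within $Cp_+^{-1/5}$ of that of $\mathbb G$, with high probability. The derivatives of both processes have standard deviation at most $p_+^C$. So, on a grid of $d=p_+^{C'}$ points, their maximum moduli approximate their supremum norms to within $p_+^{-2}$ in mean.

If two centred Gaussian vectors in $\mathbb R^{2d}$ have unit variances, and their covariances differ by at most $t$, then their maxima differ in Kolmogorov distance by at most $Ct^{1/3}\{1\vee\log(2d/t)\}^{2/3}$ (Chernozhukov, Chetverikov & Kato (2015, Theorem 2)). Apply this to the grid values and their negatives, and use (C.15). With high probability, the conditional distribution function of $\sup|T^*_\nu|$ is then uniformly within $o(1)$ of the continuous distribution function of $\sup|\mathbb G|$.

Thus $\hat c$ lies between the nonrandom $1-\alpha-o(1)$ and $1-\alpha+o(1)$ quantiles of $\sup|\mathbb G|$, with high probability. The coverage of (2.4) is therefore $1-\alpha+o(1)$. ∎

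**Step 8: Smoothness of the function in Theorem 3.3.** Put $r=1/\gamma<\frac12$. Here $\phi_k=(2k+1)^{1/2}\mathsf P_k$, where $\mathsf P_k$ is the Legendre polynomial. So $\phi_k(0)^2\asymp1$ for even $k$, and $\phi_k(0)=0$ for odd $k$.

If $|x|\le0.9$ and $|z-x|\le s\le\frac1{20}$, the Bernstein–Walsh inequality gives $|\mathsf P_k(z)|\le e^{Cks}$. Cauchy's estimate with $s=j/(20k)$ then gives $|\mathsf P_k^{(j)}(x)|\le(Ck)^j$ for $1\le j\le k$. Summing the series, $|g^{(j)}(x)|\le C^{j+1}(j!)^\gamma$ for such $x$.

To treat the endpoints, use complete monotonicity to write $\exp(-k^r)=\int s^k\,m(ds)$, where $m$ is a probability measure on $(0,1)$. The product formula and generating function for Legendre polynomials give

$$g(x)=\frac1\pi\int_0^\pi u\{(1-x^2)^{1/2}\cos\varphi\}\,d\varphi,\qquad u(y)=\int\frac{1-s^2}{(1-2sy+s^2)^{3/2}}\,m(ds).$$

The function $u$ is analytic for $|y|<\frac12$, since there the real part of $1-2sy+s^2$ is at least $\frac34$. Odd powers of $\cos\varphi$ integrate to zero. Hence $g$ is analytic where $|1-x^2|<\frac14$, a region that includes $0.9\le|x|\le1$. So $g\in\mathcal G_\gamma(C_0)$ for some $C_0$.

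**Step 9: Failure of coverage in Theorem 3.3.** Comparing sums with integrals,

$$E_p^2\asymp p^{1-r}e^{-2p^r},\qquad\sum_{k>p}a_k\phi_k(0)\asymp p^{1-r}e^{-p^r}.$$

By (C.1)–(C.3), $\beta(0)$ differs from the latter sum by $O(E_p)$, which is of smaller order. Since $v(0)\asymp p$, we have uniformly in $\lambda\in\Lambda_n$,

$$\{n/v(0)\}^{1/2}\beta(0)\ge c\,n^{1/2}e^{-p^r}p^{1/2-r}. \tag{C.16}$$

Let $p_*=\lceil(\frac12\log n)^\gamma\rceil$, so that $nE_{p_*}^2\asymp p_*^{1-r}$. Take $0<\delta<\frac12-r$. Comparing $\hat\lambda$ with $(\infty,p_*)$ as in Step 5 gives, with high probability,

$$V_{\hat p}\le V_{p_*}+Cp_*^{1-r}+C\max(\hat p,p_*)^{1/2+\delta}.$$

Hence $\hat p\le p_*+Cp_*^{1-r}$, and so $\hat p^{\,r}\le\frac12\log n+C$. At $\hat\lambda$, the right side of (C.16) is therefore at least $c\hat p^{1/2-r}$. By (A.11) and (A.13),

$$|T_0(0)|\ge c\,\hat p^{1/2-r}\to\infty.$$

Lemma A.1, applied to $T_0^*$ given the data, shows that $\hat c\le C\hat p^{\,\delta}$. Thus, with high probability, both the interval and the band miss $g(0)$. ∎

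## Appendix D. Proof of Proposition 3.4

**Step 1: Undetectable perturbations.** Let $\psi$ be infinitely differentiable on $\mathbb R$, with $0<\psi\le1$ on $(0,1)$ and $\psi=0$ elsewhere. Divide $\mathcal I$ into $K\le n$ equal intervals, and let $\psi_j$ be the copy of $\psi$ rescaled to the $j$th. For $g_0\in C^\infty$ put

$$g_\theta=g_0+l\sum_j\theta_j\psi_j,$$

where the $\theta_j$ are independent and uniform on $[-1,1]$. We claim that $E_\theta\pi_n(g_\theta)\to0$ along any sequence for which

$$n^2l^4/K\to0,\qquad\int|\mathcal C_n|=o_p(l)\ \text{ under }g_0. \tag{D.1}$$

Let $s_j=l^2\sum_i\psi_j(X_i)^2/\sigma(X_i)^2$. Then $E\sum_js_j^2\le Cn^2l^4/K\to0$. Given the design, the likelihood ratio of the mixture over $\theta$, relative to $g_0$, has second moment

$$\prod_jE\exp(\theta_j\theta_j's_j)\le\exp\Big(\tfrac12\sum_js_j^2\Big),$$

where $\theta'$ is an independent copy of $\theta$. So the mixture is within $o(1)$ of $P_{g_0}$ in total variation.

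Fix $x$ in the $j$th interval. Generating the data with $\theta_j'$ in place of $\theta_j$ changes the joint law of $\theta_j$ and the data by at most $Es_j^{1/2}=o(1)$, uniformly in $j$. After this change $\theta_j$ is independent of the data, which still follow the mixture. Therefore

$$E_\theta\pi_n(g_\theta)\le\frac12\int E_{g_0}\min\Big\{1,\frac{|\mathcal C_n(x)|}{l\sum_j\psi_j(x)}\Big\}\,dx+o(1).$$

The measure of $\{\sum_j\psi_j<t\}$ does not depend on $K$, and tends to zero with $t$. The claim now follows from (D.1).

**Step 2: Proof of (a).** Given $g_0$, choose $l=n^{-1/2+o(1)}$ satisfying the second part of (D.1), with $l\ge n^{-1/2}$. Put $K=\lceil n^2l^4\log n\rceil=n^{o(1)}$. Then $g_\theta\to g_0$ in $C^\infty$, uniformly in $\theta$. By Step 1, each of the sets

$$O_k=\{g\in C^\infty:\ \pi_n(g)<1/k\ \text{ for some }n\ge k\}$$

is dense. Each is also open: the intervals are closed and $P_g$ is continuous in total variation, so $\pi_n$ is upper semicontinuous. Baire's theorem applied to $\bigcap_kO_k$ proves (a).

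**Step 3: Proof of (b).** Take $g_0=0$ and $l=cK^{-k}$, with $c$ small enough that every $g_\theta$ lies in the unit ball of $C^k$. As $K\to\infty$, (D.1) holds uniformly for

$$K^{2k+1/6}\le n\le N=\lfloor K^{2k+1/3}\rfloor.$$

Averaging over $\theta$, we find for each $K$ a single $\theta$ such that the sum of $\pi_n(g_\theta)/n$ over this range is $o(\log N)$. The sum of $1/n$ over the range is asymptotic to $(\log N)/(12k+2)$. Hence the supremum in (b) is at least $(1-\alpha)/(12k+2)-o(1)$ along these values of $N$. ∎
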